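# Detectable structural breaks in partially linear models: a characterization for every design

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to constant factors, which structural breaks can be detected in a partially linear model with an arbitrary fixed design. The answer is a masked signal-to-noise ratio, computed from the information that remains when observations around the candidate break dates are deleted. For any set of alternatives with a bounded number of breaks, every test is nearly powerless when this ratio is small, and a weighted scan is nearly perfect when it is large. We prove this for Gaussian errors and varying coefficients with a known bound on their derivatives up to any fixed order. For a nuisance function with a known Lipschitz constant in any metric, we also prove it for Laplace and Student errors, including Cauchy errors. The constants depend on the dimensions, the number of breaks, the order of smoothness and the error law. They do not depend on the sample size, the design or the alternatives. In particular, under Gaussian errors every break test is dominated by a scan, up to a constant factor in the size of the break. Computational efficiency is not claimed.

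**Keywords** partially linear models, structural break, fixed design, heavy tails, minimax testing

**MSC(2020)** 62G10, 62C20, 62G35, 62G08

## 1 Introduction

A partially linear model (PLM) isolates a few coefficients of interest and leaves other effects nonparametric. For time-ordered data it reads

$$Y_t=X_t^\top\beta_t+Z_t^\top\boldsymbol\alpha(U_t)+\gamma(U_t)+\varepsilon_t,\qquad t=1,\dots,n,\tag{1.1}$$

where $X_t\in\mathbb R^d$, $Z_t\in\mathbb R^q$, and the nuisance functions $\boldsymbol\alpha$ and $\gamma$ do not change over time. The structural break problem is to test

$$\mathrm H_0:\ \beta_1=\dots=\beta_n\quad\text{versus}\quad \mathrm H_1:\ \beta_t\text{ changes at some unknown dates}.\tag{1.2}$$

Su and White [17] developed cumulative sum (CUSUM) tests for PLMs. Chen et al. [5] recently carried the tail-adaptive CUSUM of Liu et al. [13] over to (1.1); see [21] for another tail-robust approach in linear regression. The theory in [5] assumes i.i.d. covariates, whereas its empirical study takes $U_t=t/n$.

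These two designs behave very differently. Consider a level shift away from the ends of the sample, with Lipschitz $\gamma$. An i.i.d. index allows detection at order $n^{-1/2}$, while $U_t=t/n$ allows it only at order $(\log n/n)^{1/3}$. Covariates that both trend and cycle fit neither case. We therefore ask: given the covariates actually observed, which breaks can be detected, and what do heavy tails change?

For Gaussian errors and a known date, the modulus of continuity of Donoho [6] gives the answer. Armstrong and Kolesár [2] relate it to matching. For an unknown date, the convex programming tests of [4, 11] apply to any design, but their optimality guarantee loses a factor of order $\sqrt{\log n}$. That factor covers the whole range of the cost of an unknown date. The cost is bounded in the trimmed i.i.d. setting, of order $\sqrt{\log\log n}$ for an untrimmed mean shift [10, 19], and of order $\sqrt{\log n}$ for a jump in a smooth trend [16]. To our knowledge it has not been determined for general designs. For heavy tails we know of no characterization for general designs even at a known date.

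Our main contributions are as follows.

(1) **A characterization for every design.** Consider any set of alternatives with at most $J$ breaks and an unknown baseline coefficient. We define a quantity $\mathrm{SNR}$ for which the minimax sum of error probabilities $\mathcal R$ satisfies
$$1-C\,\mathrm{SNR}\le\mathcal R\le C\exp(-\mathrm{SNR}^2/C).$$
This holds for (1.1) with Gaussian errors and $(\boldsymbol\alpha,\gamma)$ in a known Hölder ball of any integer order. The constant does not depend on $n$, the design or the alternatives.

(2) **Heavy tails.** For a Lipschitz nuisance in any metric, the same bounds hold for Laplace and Student errors, with a loss function matched to the tail. If the linear part is also bounded, one distribution-free sign test attains the Gaussian boundary up to a constant, for all i.i.d. errors with bounded interquartile range.

(3) **Domination and localization.** Under Gaussian errors, whatever any test detects is detected by a scan once the break is multiplied by a constant. We also obtain confidence sets for the coefficient path that match the two-point bound up to a logarithm.

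Our constants grow with $d$ and $J$, so the sparse high-dimensional regime of [5] is not characterized.

The lower bound is the main difficulty, because one nuisance function must hide a break at all time scales at once. We construct it with the finiteness principle of Fefferman [7], in the form proved in [8]. We also use the second-moment method [12] and the doubly exponential scales of generic chaining [18]. The duality between covers and spread-out priors follows Frostman's lemma and its use on trees [14]; see [1] for related detection problems. Deleting data near a threshold is familiar from donut regression discontinuity designs [15]. The upper bound uses differencing [20], barycentric spanners [3], and test inversion over regression coefficients as in [9].

Section 2 defines the ratio and the test, Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The two main proofs are in the appendices.

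**Notations:** We write $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$, and $\mathbb I\{\cdot\}$ for an indicator. The relation $\asymp$ means equality up to constant factors. The gauge of a symmetric convex set $\mathcal K$ is $x\mapsto\inf\{c>0:x\in c\mathcal K\}$.

## 2 Methodology

### 2.1 Change-point model

The design $(X_t,Z_t,U_t)_{t\le n}$ is fixed and arbitrary. Random designs independent of the errors are covered by conditioning.

A *path* $\theta=(\beta_1,\dots,\beta_n)$ has signal $v^\theta_t=X_t^\top\beta_t$. A date $l\in[n-1]$ is a *break* if $\beta_l\ne\beta_{l+1}$. We identify $b\in\mathbb R^d$ with a constant path. Model (1.1) becomes

$$Y=v^\theta+g+\varepsilon,\qquad g\in\mathcal G_1,$$

where $\mathcal G_1\subset\mathbb R^n$ is the known symmetric convex set of nuisance vectors specified in Assumption A. Put $\mathcal G_\kappa=\kappa\mathcal G_1$.

Let $\mathcal A$ be any nonempty set of paths with between one and $J$ breaks. It is *baseline-free* if $\theta-b\in\mathcal A$ whenever $\theta\in\mathcal A$ and $b\in\mathbb R^d$. For a given error law, the minimax risk over all tests $\phi$ is

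$$\mathcal R(\mathcal A)=\inf_\phi\Big\{\sup_{b\in\mathbb R^d,\ g\in\mathcal G_1}\mathbb E_{b,g}\phi+\sup_{\theta\in\mathcal A,\ g\in\mathcal G_1}\mathbb E_{\theta,g}(1-\phi)\Big\}.$$

### 2.2 Masked signal-to-noise ratio

A *tail profile* is an even continuous function $\rho$ with $\rho(x)=x^2$ on $[0,1]$, such that $\rho(x)$ is nondecreasing and $\rho(x)/x^2$ is nonincreasing for $x>0$. Then $\sqrt\rho$ is subadditive, and

$$\rho(x)\le x^2,\qquad\rho(x+y)\le2\rho(x)+2\rho(y),\qquad\rho(cx)\le c^2\rho(x)\quad(c\ge1).\tag{2.1}$$

The profiles $\rho_2$, $\rho_1$, $\rho_{\log}$ and $\rho_0$ equal $x^2$, $x$, $1+\log x$ and $1$, respectively, for $x\ge1$.

A *mask* $H$ is a collection of at most $J$ intervals of dates. An interval $[l,l']$ deletes the observations $l<t\le l'$, so a single date deletes nothing. Let $T_H$ be the set of retained observations. The mask *covers* $\theta$ if its intervals contain all breaks of $\theta$. In that case put

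$$\mathcal I_\kappa(H,\theta)=\kappa^{-2}\inf_{g\in\mathcal G_\kappa}\sum_{t\in T_H}\rho(v_t^\theta-g_t),$$

and otherwise put $\mathcal I_\kappa(H,\theta)=0$. This quantity is nonincreasing in $\kappa$. For $\rho=\rho_2$ it is the squared distance from $v^\theta/\kappa$ to $\mathcal G_1$ on the retained observations.

**Definition 2.1.** With $w$ ranging over probability vectors on the masks, set

$$\Lambda(\kappa)=\sup_w\inf_{\theta\in\mathcal A}\sum_Hw_H\,e^{\mathcal I_\kappa(H,\theta)},\qquad \mathrm{SNR}_\rho(\mathcal A)=\sup\{\kappa>0:\Lambda(\kappa)>2\},$$

where $\sup\emptyset=0$.

A wide mask serves many dates but retains little information. Narrow masks retain more, but must share the available weight. The ratio records the best compromise for the given design.

### 2.3 Test statistic

For each mask $H$ and each large integer $k$, Lemma B.3 constructs a *block test* $\psi_{H,k}:\mathbb R^n\to\{0,1\}$ with error probabilities at most $e^{-4k}$. For sub-Gaussian errors it checks at most $(J+1)d$ linear contrasts. For general tails it checks weighted sign statistics on disjoint pairs of observations.

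**Algorithm 1** (Masked scan)

**Input:** weights $w$, an integer $k_1$, and a closed set $\mathbb B\subset\mathbb R^d$ of null coefficients, by default $\mathbb R^d$.

1. For $b\in\mathbb B$ and $k\ge k_1$, form $W_k(b)=\sum_Hw_H\psi_{H,k}(Y-v^b)$.
2. Discard $b$ if $W_k(b)\ge e^{-3k}$ for some $k\ge k_1$.

**Output:** reject $\mathrm H_0$ if every $b\in\mathbb B$ is discarded.

## 3 Theoretical properties

Each result uses only the assumptions that it names.

**Assumption A** (Nuisance class). One of the following holds.

(**A**.1) $U_t\in\mathbb R^{d_u}$, and $\mathcal G_1$ consists of the vectors $g_t=Z_t^\top\boldsymbol\alpha(U_t)+\gamma(U_t)$ with $\|(\boldsymbol\alpha,\gamma)\|_{C^{r-1,1}}\le L$. Here $r\ge1$ is an integer and $L>0$. The norm bounds the derivatives of order below $r$ and the Lipschitz constants of those of order $r-1$.

(**A**.2) $\mathcal G_1=\{g:|g_s-g_t|\le D_{st}\text{ for all }s,t\}$, where $D$ is a pseudometric on $[n]$ with values in $[0,\infty]$.

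**Assumption B** (Sub-Gaussian errors). For some $c_0\in(0,1]$, we have $\mathbb P(|u^\top\varepsilon|>x\|u\|_2)\le2e^{-c_0x^2}$ for all $u\in\mathbb R^n$ and $x>0$.

**Assumption C** (General tails). The errors are independent. For some $c_0\in(0,1]$ and all $s\ne t$, the probability $\mathbb P(\varepsilon_s-\varepsilon_t\ge x)$ is at most $\frac12e^{-c_0x}$ for $0<x\le1$, and at most $\frac12e^{-c_0\rho(x)}$ for $x\ge1$.

**Assumption D** (Regularity under shifts). The errors are independent with positive densities $f_t$. For some $A\ge1$ and all $t$ and $x$,
$$\log\int f_t(y-x)^2/f_t(y)\,dy\le A\rho(x).$$

Assumption A.1 with $r=2$ corresponds to the smoothness used in [5]. Assumption A.2 covers Hölder exponents up to one on any metric space, as well as seasonal and unit fixed effects.

Standard Gaussian errors satisfy B, and satisfy D with $\rho_2$. I.i.d. Laplace and Student errors satisfy C and D with $\rho_1$ and $\rho_{\log}$, respectively. For C, use their tail bounds and the positive density of $\varepsilon_s-\varepsilon_t$ near zero. For D with $|x|\le1$, use that $\log f$ is Lipschitz. For $|x|\ge1$, use $f(y-x)/f(y)\le e^{C\rho(x)}$.

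**Theorem 3.1** (Lower bound). *Under Assumptions A and D, every set $\mathcal A$ and every test $\phi$ satisfy*

$$\inf_{\theta\in\mathcal A,\ g\in\mathcal G_1}\mathbb E_{\theta,g}\phi-\mathbb E_{0,0}\phi\le C_1\sqrt A\ \mathrm{SNR}_\rho(\mathcal A).$$

*The constant $C_1$ depends only on $(J,r,q,d_u)$ under A.1, and only on $J$ under A.2.*

**Theorem 3.2** (Upper bound). *Suppose either* (a) *Assumptions A and B hold and $\rho=\rho_2$, or* (b) *Assumptions A.2 and C hold. There are $k_0$ and $C_0$, depending only on $(d,J,c_0)$, such that the following hold for all $k_1\ge k_0$.*

(i) *For every $w$, Algorithm 1 has type I error at most $2e^{-k_1}$, uniformly over $b\in\mathbb B$ and $g\in\mathcal G_1$.*

(ii) *If $\mathrm{SNR}_\rho(\mathcal A-\mathbb B)^2>2C_0k_1$, then for some $w$ its type II error is at most $2e^{-k_1}$, uniformly over $\theta\in\mathcal A$ and $g\in\mathcal G_1$.*

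*In case* (b) *with $\rho=\rho_0$, part* (i) *requires only independent errors with $\mathbb P(\varepsilon_s>\varepsilon_t)\le1/2$ for all $s\ne t$.*

Together these give the main result.

**Corollary 3.3** (Characterization). *Let $\mathcal A$ be baseline-free, and let the assumptions of both theorems hold with the same $\rho$. Then*

$$1-C\,\mathrm{SNR}_\rho(\mathcal A)\le\mathcal R(\mathcal A)\le C\exp\{-\mathrm{SNR}_\rho(\mathcal A)^2/C\},$$

*where $C$ depends only on $(d,J,c_0,A)$ and, under A.1, on $(r,q,d_u)$.*

*Proof.* The left inequality follows from Theorem 3.1. For the right one, note that $\mathcal A-\mathbb R^d=\mathcal A$ and take the largest $k_1$ allowed in Theorem 3.2(ii). If no $k_1\ge k_0$ is allowed, the bound is trivial for large $C$. □

**Remark 3.4.** Convexity of $\mathcal G_1$ alone does not give Theorem 3.1. Let $u$ equal $1$ on the first half of the sample and $-1$ on the second, with $n$ even, and take $\mathcal G_1=u^\perp$. The statistic $u^\top Y$ detects level shifts of size $\delta\asymp n^{-1/2}$ at all dates in $[n/4,3n/4]$. However, any mask that deletes an observation has zero information, so $\mathrm{SNR}=O(\delta\sqrt{n/\log n})$.

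**Corollary 3.5** (Scans dominate all tests). *Suppose Assumption A holds and the errors are i.i.d. standard Gaussian. Fix a test $\phi$ and $\alpha,\eta\in(0,1)$. Let $\mathcal A$ be a baseline-free set on which the power of $\phi$ exceeds its size by at least $\eta$ for every $g\in\mathcal G_1$. Then some masked scan of level $\alpha$ has power at least $1-\alpha$ on $\{C\theta:\theta\in\mathcal A\}$. The constant $C$ does not depend on $\phi$, $\mathcal A$, $n$ or the design.*

*Proof.* Theorem 3.1 gives $\mathrm{SNR}_{\rho_2}(\mathcal A)\ge\eta/C_1$. Since $\mathrm{SNR}_{\rho_2}(C\mathcal A)=C\,\mathrm{SNR}_{\rho_2}(\mathcal A)$, Theorem 3.2 applies. □

**Corollary 3.6** (Tail adaptivity). *Suppose A.2 holds, $\mathcal A$ is baseline-free and $M_0\ge1$. There is $C=C(d,J,\alpha)$ such that, if $\mathrm{SNR}_{\rho_2}(\mathcal A)\ge CM_0$, one test has both of the following properties over paths with $\max_t|v_t^\theta|\le M_0$.*

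(i) *Its level is at most $\alpha$ for all independent errors that are identically distributed or symmetric about zero.*

(ii) *Its power on $\mathcal A$ is at least $1-\alpha$ for all i.i.d. errors with interquartile range at most one.*

*Proof.* For $x\le1$, cut the interquartile interval into at most $2/x$ pieces shorter than $x$. The Cauchy–Schwarz inequality gives $\mathbb P(|\varepsilon_s-\varepsilon_t|<x)\ge x/8$. Hence Assumption C holds with $\rho_0$ and $c_0=1/8$.

Let $\mathcal A'$ and $\mathbb B$ be the alternatives and null coefficients that obey the bound $M_0$. Paths in $\mathcal A'-\mathbb B\subset\mathcal A$ have signals bounded by $2M_0$. Clipping $g$ to $[-2M_0,2M_0]$ preserves $\mathcal G_\kappa$ and reduces every residual. The residuals are then at most $4M_0$, and on that range $\rho_0(x)\ge x^2/(4M_0)^2$. Thus $\mathrm{SNR}_{\rho_0}(\mathcal A'-\mathbb B)\ge\mathrm{SNR}_{\rho_2}(\mathcal A)/(4M_0)$, and Theorem 3.2 applies. □

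**Proposition 3.7** (Localization). *Under the assumptions of Theorem 3.2, let the true path $\theta$ have at most $J$ breaks. There is a confidence set of such paths which, with probability at least $1-\alpha$, contains $\theta$ and contains only paths $\theta'$ with*

$$\inf_{g\in\mathcal G_C}\sum_{t=1}^n\rho(v^\theta_t-v^{\theta'}_t-g_t)\le C\log(n/\alpha),\qquad C=C(d,J,c_0).$$

*Proof.* Use Lemma B.3 with $2J$ in place of $J$ and $k=\max\{k_0,\lceil\log(2n^{2J}/\alpha)\rceil\}$. Retain $\theta'$ if $\psi_{H,k}(Y-v^{\theta'})=0$ for every mask made of at most $2J$ single dates. There are at most $n^{2J}$ such masks, and one of them covers $\theta-\theta'$. A union bound completes the proof. □

Conversely, suppose the displayed sum is at most $c$ for some $g\in\mathcal G_1$. Under Assumption D, the laws under $(\theta,0)$ and $(\theta',g)$ then have $\chi^2$ divergence at most $e^{Ac}-1$, so they cannot be distinguished when $c$ is small.

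## 4 Examples

Throughout this section A.2 holds and $J=1$. Let $\mathcal L$ be an interval of dates, and let $\mathcal A_\delta$ consist of the paths with one jump of size at least $\delta$ at a date in $\mathcal L$.

For level shifts the ratio reduces to counting pairs. For $I=[l,l']$, let $\nu(I,h)$ be the largest number of disjoint pairs $(s,t)$ with $s\le l$, $t>l'$ and $D_{st}\le h$.

**Proposition 4.1.** *Let $X_t\equiv1$, and let $I$ range over subintervals of $\mathcal L$.*

(i) *If, for some integer $1\le k\le|\mathcal L|$, we have $\rho(\delta)\nu(I,\delta/(2\kappa))>8\kappa^2\log(4|\mathcal L|/k)$ whenever $|I|\le k$, then $\mathrm{SNR}_\rho(\mathcal A_\delta)\ge\kappa$.*

(ii) *If $2\rho(\delta)\nu(I,\delta/\kappa)\le\kappa^2\log(1+|\mathcal L|/|I|)$ for all $I$, then $\mathrm{SNR}_\rho(\mathcal A_\delta)\le\kappa$.*

*Proof.* For a break in $I$, Lemma B.1 gives $\kappa^2\mathcal I_\kappa\ge\rho(\delta)\nu(I,\delta/(2\kappa))/8$. Part (i) follows by putting uniform weights on at most $2|\mathcal L|/k$ intervals that cover $\mathcal L$.

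For a jump of size exactly $\delta$, the same lemma gives $\kappa^2\mathcal I_\kappa\le2\rho(\delta)\nu(I,\delta/\kappa)$. Averaging $e^{\mathcal I_\kappa}$ over a uniform date in $\mathcal L$ then gives at most $2$ for every mask, which proves (ii). □

By Corollary 3.3, the boundaries below are minimax up to constants. In the first two examples, $n$ is large, $\mathcal L=[n/4,3n/4]$, and $m\le n/10$ is an integer.

**Example 4.2** (Trend and cycle). Let $U_t=\{t+(-1)^tm\}/n$ with $m\ge0$, and let $D_{st}=|U_s-U_t|$. Take $4/n\le h\le1/4$.

A pair within distance $h$ has $t-s\le2m+nh$. Hence $\nu(I,h)\le2m+nh$, and $\nu(I,h)=0$ when $|I|>2m+nh$. In the other direction, match even $s$ to $s+2m+1$, or match at lag $2\lfloor nh/2\rfloor$. This gives $\nu(I,h)\ge c(m+nh)$ when $|I|\le c(m+nh)$. The smallest detectable level shift is therefore

$$\delta^*\asymp\min\Big\{\Big(\frac{\log n}{n}\Big)^{1/3},\ \Big(\frac{\log(en/m)}{m}\Big)^{1/2}\Big\},$$

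with the second term omitted at $m=0$. This holds for Gaussian, Laplace and Student errors alike. It joins the index $U_t=t/n$ to the parametric rate at $m\asymp n$.

**Example 4.3** (When tails matter). Let $m\ge1$. Observations $s$ and $s+2m+1$ share an unrestricted fixed effect for each even $s$, so $D$ is zero on these pairs and infinite between other distinct observations. Then $\nu\le m+1$, with $\nu\ge m/2$ for $|I|\le m$ and $\nu=0$ for $|I|>2m+1$. The boundary is

$$\rho(\delta^*)\asymp\log(en/m)/m.$$

For $m\ge\log n$ the three error families have the same boundary. For $m=o(\log n)$ they separate: $\delta^*\asymp\sqrt{\log n/m}$ for Gaussian errors, $\delta^*\asymp\log n/m$ for Laplace errors, and $\log\delta^*\asymp\log n/m$ for Student errors.

**Example 4.4** (No trimming). Let $D\equiv0$ and $\rho=\rho_2$, and consider all level shifts with $\delta^2\min(l,n-l)\ge R^2$. The $O(\log n)$ dyadic masks measured from either end give each alternative $\mathcal I_\kappa\ge cR^2/\kappa^2$.

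Conversely, draw $l\le n/2$ uniformly among the powers of two and set $\delta=R/\sqrt l$. A covering mask that starts at $l_0$ has $\mathcal I_\kappa\le R^2l_0/(\kappa^2l)$. By convexity, the mean of $e^{\mathcal I_\kappa}-1$ is $O(e^{R^2/\kappa^2}/\log n)$. Thus $\mathrm{SNR}\asymp R/\sqrt{\log\log n}$, which recovers the known rate of [10, 19].

## 5 Conclusion

For the nuisance classes and error laws of Corollary 3.3, one quantity decides whether a set of breaks is detectable in a given design. It accounts for confounding with the nuisance, the unknown baseline, the search over dates and the tails of the errors.

Several questions remain. Our lower bound allows heavy tails at every order of smoothness, but the matching heavy-tailed test is proved only under A.2. Proposition 3.7 loses a logarithm. Sharp dependence on a growing $d$ and efficient computation are not addressed.

## Appendix A Proof of Theorem 3.1

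A small ratio provides, at each time scale, a nuisance function that hides the break outside a mask. We merge these functions into one whose residuals have little overlap across independent draws of the break. A second-moment calculation then finishes the proof.

### Appendix A.1 Local structure of the nuisance class

We use one notation for both classes.

- Under Assumption A.1, let $F=(\boldsymbol\alpha,\gamma)$, $\|F\|=\|F\|_{C^{r-1,1}}/L$ and $F[t]=(Z_t^\top,1)F(U_t)$. Let $\mathrm{jet}_tF$ be the Taylor polynomial of degree $r-1$ at $U_t$.
- Under Assumption A.2, let $F\in\mathbb R^n$, let $\|F\|$ be its Lipschitz seminorm, and put $F[t]=\mathrm{jet}_tF=F_t$.

Let $N$ be the dimension of the space of jets. In this appendix, $C$ denotes constants that depend only on $(r,q,d_u)$, and are absolute under Assumption A.2.

We use the following result.

**Finiteness principle** [8]. *There are $k_*$ and $C_*$, depending only on $(r,q,d_u)$, with the following property. Let $\mathcal C(u)\subset\mathbb R^{q+1}$ be closed and convex for each $u\in\mathbb R^{d_u}$. Suppose that for every set of at most $k_*$ points, some $F$ with $\|F\|_{C^{r-1,1}}\le1$ has $F(u)\in\mathcal C(u)$ at those points. Then some $F$ with $\|F\|_{C^{r-1,1}}\le C_*$ has $F(u)\in\mathcal C(u)$ everywhere.*

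**Lemma A.1.** *There are constants $k^\sharp$ and $C^\sharp\ge1$ such that the following hold.*

(i) *Let compact intervals $E_t$, $t\in[n]$, be given, possibly with one further condition $\mathrm{jet}_sF=P$. Suppose that any $k^\sharp$ of the conditions $F[t]\in E_t$, together with the jet condition, can be met with $\|F\|\le1$. Then all the conditions can be met with $\|F\|\le C^\sharp$.*

(ii) *Let $1\le|S|\le k^\sharp$. Let $F$ and $F^s$, $s\in S$, have norm at most one and satisfy $\mathrm{jet}_sF^s=\mathrm{jet}_sF$. Then some $\Phi$ with $\|\Phi\|\le C^\sharp$ has $\Phi[s]=F[s]$ on $S$ and $|\Phi[t]|\le\max_s|F^s[t]|$ for all $t$.*

*Proof.* Under Assumption A.2, absorb the jet condition into $E_s$ and write $E_t=[e_t^-,e_t^+]$. Pairwise feasibility gives $e_t^-\le e_{t'}^++D_{tt'}$, so $F_t=\min_{t'}(e_{t'}^++D_{tt'})$ proves (i). For (ii), clip $F_t$ at $\pm\max_s|F^s_t|$.

Now suppose Assumption A.1 holds. For (i), let $\mathcal C(u)$ consist of the $y$ with $(Z_t^\top,1)y\in E_t$ whenever $U_t=u$. If there is a jet condition, also require $|y-P(u)|\le CL|u-U_s|^r$. By Taylor's theorem, this bound holds for every function of norm at most one with jet $P$. Conversely, it forces the jet to equal $P$.

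The values at $k_*$ given points of the functions of norm at most one that meet the jet condition form a convex subset of $\mathbb R^{(q+1)k_*}$. With $k^\sharp=(q+1)k_*+1$, Helly's theorem shows that one of these functions meets all interval conditions at those points. The finiteness principle gives (i).

For (ii), keep one $s$ for each distinct value of $U_s$. Take a smooth cutoff $0\le h\le1$ that equals one on $[0,1]$ and zero on $[4,\infty]$, and set

$$\omega_s(u)=\prod_{s'\ne s}h\Big(\frac{|u-U_s|^2}{|u-U_{s'}|^2}\Big),\qquad\chi_s=\frac{\omega_s}{\sum_{s'}\omega_{s'}}.$$

The denominator is at least one. Let $\Delta(u)=\min_s|u-U_s|$. Then $\chi_s$ equals one near $U_s$, vanishes unless $|u-U_s|\le2\Delta(u)$, and has derivatives of order $j$ bounded by $C\Delta^{-j}$. On its support, the derivatives of $F^s-F$ of order $j\le r$ are bounded almost everywhere by $CL\min(1,\Delta^{r-j})$.

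By the Leibniz rule, $\Phi=\sum_s\chi_sF^s=F+\sum_s\chi_s(F^s-F)$ has norm at most $C$. It equals $F$ at each $U_s$ and is pointwise a convex combination of the $F^s$. □

The next lemma prevents constants from accumulating over the scales.

**Lemma A.2.** *Let $\mathcal K_1\subset\dots\subset\mathcal K_M$ be symmetric convex bodies in $\mathbb R^N$. There is a family of triples $(\ell,a,b)$, with $\ell$ linear, $0\le a<b\le M$ and $|\ell|\le1$ on $\mathcal K_b$, with two properties.*

(i) *Each integer $m$ lies in $(a,b]$ for at most $N$ triples.*

(ii) *For any $i$, suppose that $P_i,\dots,P_M$ satisfy $|\ell(P_m-P_{m'})|\le1$ for every triple and all $\max(a,i)\le m'<m\le b$. Then $P_m-P_{m'}\in(9^N-1)\mathcal K_m$ for all $i\le m'<m\le M$.*

*Proof.* We use induction on $N$; the case $N=0$ is trivial. Split $(0,M]$ into consecutive intervals $(a,b]$, where $b$ is the largest index with $2\mathcal K_{a+1}\not\subset\mathcal K_b$.

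For each such interval, separation gives $x\in\mathcal K_{a+1}$ and $\ell$ with $|\ell|\le1$ on $\mathcal K_b$ and $\ell(x)>1/2$. Include $(\ell,a,b)$ in the family. The projection $\Pi y=y-\ell(y)x/\ell(x)$ satisfies $\Pi\mathcal K_m\subset3\mathcal K_m$ for $a<m\le b$. Apply the induction hypothesis to these bodies $\Pi\mathcal K_m$ in $\ker\ell$, and include its triples after composing their functionals with $\Pi$. Property (i) follows.

For $\max(a,i)\le m'<m\le b$, the identity $y=\Pi y+\ell(y)x/\ell(x)$ gives $P_m-P_{m'}\in c\mathcal K_m$, where $c=3(9^{N-1}-1)+2$.

Split a general increment at the endpoints of the intervals. The first body of each interval contains twice the first body of the preceding one. Hence the pieces, taken backwards from $m$, lie in $c\mathcal K_m$, $c\mathcal K_m$, $(c/2)\mathcal K_m$, $(c/4)\mathcal K_m$, and so on. Their sum lies in $3c\mathcal K_m$, and $3c\le9^N-1$. □

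### Appendix A.2 One nuisance function for all scales

**Lemma A.3.** *Let $\kappa,R>0$, and let $K$ exceed a sufficiently large constant $C$. On a finite probability space, consider a random vector $v$, random functions $F^0,\dots,F^M$, and random sets $B_0,\dots,B_M\subset[n]$ with $B_M=\emptyset$. Suppose that, for all $m$ and $t$,*

$$\|F^m\|\le\kappa,\qquad\mathbb P(t\in B_m)\le2e^{-K2^{m+2}},\qquad\sum_{t\notin B_m}\rho(v_t-F^m[t])\le R2^m.$$

*Then there are a random $G$ with $\|G\|\le C\kappa$, random levels $i(t)\in\{0,\dots,M\}$, and an event $\Omega$ of probability at least $1/2$, such that $\mathbb P(i(t)\ge m)\le Ce^{-K2^m}$ for $m\ge1$ and*

$$\sum_{t:\,i(t)\le m}\rho(v_t-G[t])\le CR2^m\quad\text{on }\Omega,\text{ for all }m\ge0.\tag{A.1}$$

*Proof.* **Step 1: Typical errors.** Let $e^m_t=\max\{|v_t-F^j[t]|:j\le m,\ t\notin B_j\}$, with $\max\emptyset=0$. Then $\sum_t\rho(e_t^m)\le2R2^m$. The upper quantiles $Q_t^m(u)=\min\{x\ge0:\mathbb P(e_t^m>x)\le u\}$ therefore satisfy

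$$\int_0^1\sum_t\rho(Q^m_t(u))\,du\le2R2^m.$$

The interval $[e^{-K2^{m+1}},e^{-K2^m}]$ has logarithmic length $K2^m$, so it contains some $u_m$ with $u_m\sum_t\rho(Q_t^m(u_m))\le2R/K$.

Put $\tau^0=0$ and $\tau^m_t=Q_t^m(u_m)+\zeta$ for $m\ge1$, where $\zeta>0$ is so small that

$$u_m\sum_t\rho(\tau^m_t)\le3R/K.\tag{A.2}$$

The $\tau_t^m$ are deterministic and nondecreasing in $m$.

Call $t$ *reliable at step $m\ge1$* if $t\notin B_{m-1}\cup B_m$ and $e^m_t\le\tau^m_t$. This fails with probability at most $5u_m$. When it holds, both $F^{m-1}[t]$ and $F^m[t]$ are within $\tau_t^m$ of $v_t$.

**Step 2: Few observations control each jet.** Fix $s$ and define

$$\mathcal K_m=\{\mathrm{jet}_sF:\ \|F\|\le2C^\sharp\kappa,\ |F[t]|\le2\tau_t^m\text{ for all }t\},\qquad m\ge1.$$

These sets are nested, symmetric, compact and convex. They have nonempty interior because $\zeta>0$. Take the triples of Lemma A.2.

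Fix a triple $(\ell,a,b)$. For $|S|\le k^\sharp$, let $\mathcal K_b(S)$ be the set of jets at $s$ of functions with $\|F\|\le2\kappa$ and $|F[t]|\le2\tau_t^b$ on $S$. By Lemma A.1(i), the intersection of these sets lies in $\mathcal K_b$, so it misses the half-space $\{\ell>1\}$. All of them contain zero, so Helly's theorem shows that the intersection of at most $N$ of them already misses this half-space.

By symmetry, we obtain a deterministic set of at most $Nk^\sharp$ observations, the *anchors* of the triple, such that

$$\|F\|\le2\kappa\ \text{ and }\ |F[t]|\le2\tau^b_t\text{ at all anchors}\quad\Longrightarrow\quad|\ell(\mathrm{jet}_sF)|\le1.\tag{A.3}$$

Call step $m$ *bad for $s$* if $s$, or an anchor of one of its triples with $m\in(a,b]$, is not reliable at step $m$. This has probability at most $5(1+N^2k^\sharp)u_m$. Let $i(s)$ be the last bad step, or zero if there is none. Summing these probabilities gives the stated tail bound for $i(s)$. Also $s\notin B_{i(s)}$, because either step $i(s)+1$ is not bad or $i(s)=M$.

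Suppose $\max(a,i(s))\le m'<m\le b$. The anchors of the triple are reliable at steps $m'+1$ and $m$, so (A.3) applies to $F^m-F^{m'}$. Lemma A.2 now gives

$$\mathrm{jet}_s(F^m-F^{m'})\in9^N\mathcal K_m\qquad\text{whenever }i(s)\le m'<m\le M.\tag{A.4}$$

**Step 3: Merging.** Let $|S|\le k^\sharp$, and let $i_1<\dots<i_h$ be the distinct levels of its points. For each $j\ge2$, (A.4) and Lemma A.1(ii) give a function $\Phi_j$ that agrees with $F^{i_j}-F^{i_{j-1}}$ at the points of $S$ of level at most $i_{j-1}$. It satisfies $\|\Phi_j\|\le C\kappa$ and $|\Phi_j[t]|\le C\tau_t^{i_j}$ for all $t$. Set

$$G_S=F^{i_1}+\sum_{j=2}^h\big(F^{i_j}-F^{i_{j-1}}-\Phi_j\big).$$

Since $h\le k^\sharp$, we have $\|G_S\|\le C\kappa$. At a point $t\in S$ of level $i_j$, the summands after the $j$-th vanish, so $G_S[t]=F^{i_j}[t]-\sum_{2\le j'\le j}\Phi_{j'}[t]$. Hence

$$|v_t-G_S[t]|\le e_t^{i(t)}+C\tau_t^{i(t)},\qquad t\in S.\tag{A.5}$$

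The right side does not depend on $S$. By Lemma A.1(i), a single $G$ with $\|G\|\le C\kappa$ satisfies (A.5) for all $t\in[n]$.

**Step 4: The cost.** Let $\Omega$ be the event that $\sum_{t:\,i(t)=m}\rho(\tau_t^m)\le R2^m$ for all $m\ge1$. By (A.2) and $\mathbb P(i(t)=m)\le Cu_m$, each of these sums has mean at most $CR/K$. Markov's inequality gives $\mathbb P(\Omega^c)\le C/K\le1/2$. On $\Omega$, (2.1) and (A.5) bound the left side of (A.1) by

$$2\sum_t\rho(e^m_t)+C\sum_{1\le j\le m}R2^j\le CR2^m.\qquad\square$$

### Appendix A.3 Completion of the proof

Fix $\kappa>\mathrm{SNR}_\rho(\mathcal A)$. Let $K$ be large, depending only on $J$ and the constants $C$.

**Step 1: A prior.** Since $\Lambda(\kappa)\le2$, every $w$ has some $\theta\in\mathcal A$ with $\sum_Hw_He^{\mathcal I_\kappa(H,\theta)}<3$. By compactness of the simplex, finitely many $\theta$ suffice. The minimax theorem gives a finitely supported prior $\pi$ on $\mathcal A$ with

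$$\mathbb E_\pi e^{\mathcal I_\kappa(H,\theta)}\le3\quad\text{for every mask }H.\tag{A.6}$$

**Step 2: Masks at each scale.** Give date $l$ the mass $\pi(l\text{ is a break})$. The total mass is at most $J$. Let $\eta_m=e^{-K2^{m+2}}$ for $m\ge0$. Partition the dates from left to right into maximal intervals that either have mass at most $\eta_m$ or consist of one date. Any two consecutive intervals have total mass above $\eta_m$, so there are at most $3J/\eta_m$ intervals.

Let $H_m(\theta)$ consist of the intervals that contain a break of $\theta$, and let $B_m$ be the set of observations that it deletes. An observation can be deleted by only one interval of the partition, and that interval has more than one date. Hence $\pi(t\in B_m)\le\eta_m$. Choose $M\ge1$ with $\eta_M$ below the smallest atom of $\pi$. Then $B_M=\emptyset$.

The mask $H_m(\theta)$ takes at most $(3J/\eta_m)^J$ values. By (A.6),

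$$\pi\big\{\mathcal I_\kappa(H_m(\theta),\theta)>(4J+1)K2^m\big\}\le3(3J)^Je^{-K2^m}.$$

For large $K$ these probabilities sum to at most $1/2$. Condition on none of these events occurring. By the definition of $\mathcal I_\kappa$, the hypotheses of Lemma A.3 then hold with $v=v^\theta$ and $R=(4J+2)K\kappa^2$.

Apply that lemma and condition further on $\Omega$. Put $\xi_t=v_t^\theta-G[t]$ and $c(S)=A\sum_{t\in S}\rho(\xi_t)$. For large $K$, and with $z=CAR$, we have

$$c(\{t:i(t)\le m\})\le z2^m\quad(m\ge0),\qquad\mathbb P(i(t)\ge m)\le e^{-6\cdot2^m}\quad(m\ge1).\tag{A.7}$$

We may assume that $z\le1$ and $C\kappa\le1$, since otherwise $C_1\sqrt A\,\kappa\ge1$ for a suitable $C_1$. Then $(-G[t])_t\in\mathcal G_1$, so the law of $\xi+\varepsilon$ is a mixture of alternatives.

**Step 3: The second moment.** Let primes on $\xi$, $i$ and $c$ denote an independent copy, and put

$$\Psi(S)=\prod_{t\in S}\int\frac{f_t(y-\xi_t)f_t(y-\xi_t')}{f_t(y)}\,dy.$$

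The $\chi^2$ divergence of the mixture from the law of $\varepsilon$ is $\mathbb E\Psi([n])-1$.

Let $S_m=\{t:\max(i(t),i'(t))\le m\}$. The quantity $\Psi(S)$ is the null expectation of a product of two likelihood ratios. Each has mean one, and by Assumption D their second moments are at most $e^{c(S)}$ and $e^{c'(S)}$. For $S\subset S_m$, the Cauchy–Schwarz inequality and $e^x-1\le xe^x$ give

$$0\le\Psi(S)\le e^{z2^m},\qquad|\Psi(S)-1|\le e^{z2^m}\sqrt{c(S)c'(S)}.\tag{A.8}$$

For $m\ge1$, split $S_m\setminus S_{m-1}$ into $T_1=\{t:i(t)=m\ge i'(t)\}$ and $T_2=\{t:i'(t)=m>i(t)\}$. By independence and (A.7), both $\mathbb Ec'(T_1)$ and $\mathbb Ec(T_2)$ are at most $z2^me^{-6\cdot2^m}$. Moreover,

$$\Psi(S_m)-\Psi(S_{m-1})=\Psi(S_{m-1})\{\Psi(T_1)-1\}+\Psi(S_{m-1}\cup T_1)\{\Psi(T_2)-1\}.$$

By (A.8) and Jensen's inequality, this has mean at most $2z2^me^{(2z-3)2^m}\le2z2^me^{-2^m}$. Since $S_M=[n]$ and $\Psi(S_0)\le e^z$,

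$$\chi^2\le e^z-1+2z\sum_{m\ge1}2^me^{-2^m}\le3z.$$

The total variation distance is therefore at most $\sqrt z\le C_1\sqrt A\,\kappa$. Letting $\kappa$ decrease to $\mathrm{SNR}_\rho(\mathcal A)$ proves the theorem. □

## Appendix B Proof of Theorem 3.2

### Appendix B.1 Matched pairs

Assumption A.2 holds in this subsection, and only pairs with $D_{st}<\infty$ are used. Fix $T\subset[n]$, $\mu\in\mathbb R^T$ and $\kappa>0$. The *excess* of an ordered pair $e=(s,t)$ is $x_e=(\mu_s-\mu_t-\kappa D_{st})_+$. The *greedy matching* repeatedly selects a pair of largest positive excess and removes its endpoints.

**Lemma B.1.** *Let $\mathcal M$ be any set of disjoint pairs and $\mathcal M^*$ the greedy matching. Then*

$$\frac12\sum_{e\in\mathcal M}\rho(x_e)\le\inf_{g\in\mathcal G_\kappa}\sum_{t\in T}\rho(\mu_t-g_t)\le2\sum_{e\in\mathcal M^*}\rho(x_e).$$

*Proof.* The left inequality follows from $x_e\le|\mu_s-g_s|+|\mu_t-g_t|$ and (2.1).

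For the right one, let $\sigma_t$ be the excess of the greedy pair containing $t$, or zero if there is none. Every pair has $x_{(s,t)}\le\max(\sigma_s,\sigma_t)$. Put $g_t=\min_{s\in T}(\mu_s+\sigma_s+\kappa D_{st})$, with value zero at points infinitely far from $T$. Then $g\in\mathcal G_\kappa$ and $|\mu_t-g_t|\le\sigma_t$ on $T$. □

The greedy matching depends on the unknown coefficients. We next show that a short list of weighted matchings serves all coefficients, and that its length does not depend on $n$.

A *probe* is a set of disjoint ordered pairs with positive weights $\lambda_e$ that are either all at most one or all at least one. Its *strength* is $\sum_e\rho(\lambda_e)$. A vector $\mu$ *clears* the probe if $\mu_s-\mu_t\ge2(D_{st}+\lambda_e)$ for each of its pairs $e=(s,t)$.

**Lemma B.2.** *Let $p\ge2$ and $m\ge1$ be integers, and let $V_t\in\mathbb R^p$ for $t\in T$. There is a family of at most $(6pm)^{3p}$ probes of strength at least $m$ such that, for every $\vartheta\in\mathbb R^p$, the vector $\mu=(V_t^\top\vartheta)_t$ clears one of them whenever*

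$$\inf_{g\in\mathcal G_{3p}}\sum_{t\in T}\rho(\mu_t-g_t)\ge400p^3m.\tag{B.1}$$

*If $\rho=\rho_0$, all weights are at most one.*

*Proof.* A *spanner* of a finite subset of $\mathbb R^p$ is a choice of at most $p$ of its vectors such that every vector in the subset is a combination of them with coefficients in $[-1,1]$. By Cramer's rule, a basis of maximal volume in the span is a spanner.

**Step 1: Representative pairs.** For each integer $j\in[m]$ in the range of $\rho$, let $\lambda_j$ be the least positive number with $\rho(\lambda_j)=j$. Label each pair $e=(s,t)$, up to sign, by

$$z_e^j=(V_s-V_t)/(D_{st}+\lambda_j).$$

For $2m$ rounds, select a spanner among the pairs whose endpoints were not used in earlier rounds. Let $T_j$ be the set of used endpoints, so $|T_j|\le4pm$. Then, for each $s\in T_j$, select $2m$ successive spanners among the pairs containing $s$, removing the selected pairs after each round. Let $E_j$ consist of all selected pairs, so $|E_j|\le9p^2m^2$.

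These pairs have a replacement property. If $e$ avoids a set $S$ with $|S|<2m$ and $\vartheta^\top z^j_e\ne0$, then some $e'\in E_j$ avoids $S$ and satisfies

$$|\vartheta^\top z^j_{e'}|\ge|\vartheta^\top z^j_e|/p.\tag{B.2}$$

To see this, suppose $e\notin E_j$. If $e$ avoids $T_j$, it was available in all of the first $2m$ rounds. Their spanners have disjoint endpoints, so one of them avoids $S$. If instead $e$ contains some $s\in T_j$, it was available in all $2m$ rounds at $s$. Those spanners share only $s\notin S$, so again one avoids $S$. In either case that spanner contains a pair satisfying (B.2).

**Step 2: Large excesses.** Consider the probes of strength at least $m$ in which each pair comes from some $E_j$ and carries weight $\lambda_j$. Which of them $\mu$ clears is determined by the position of $\vartheta$ relative to at most $18p^2m^3$ closed half-spaces. There are at most $(18p^2m^3+1)^p$ such patterns. For each pattern, add one cleared probe to the family if there is one.

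From now on, suppose that $\mu$ satisfies (B.1) and clears none of these probes. Let $T'=T\setminus T_1$. Then

$$|\mu_s-\mu_t|\le2p(D_{st}+1)\quad\text{for all }s,t\in T'.\tag{B.3}$$

Otherwise each of the first $2m$ spanners for $j=1$ would contain a pair with $|\vartheta^\top z_e^1|\ge2$, and these pairs would form a cleared probe.

Now take the greedy matching of $\mu$ on $T$ with $\kappa=3p$. We claim that

$$\sum_{e:\,x_e\ge3p}\rho\big(x_e/(3p)\big)<2m.\tag{B.4}$$

If not, put $j(e)=\min\{m,\lfloor\rho(x_e/(3p))\rfloor\}$ and choose at most $m$ of these pairs with $\sum j(e)\ge m$. Each has $|\vartheta^\top z_e^{j(e)}|\ge3p$. Replace them one at a time using (B.2), with $S$ the endpoints of the other current pairs. The result is a cleared probe, which is a contradiction.

Let $\|\vartheta\|_*$ be the infimum of those $c>0$ for which some $g\in\mathcal G_c$ has $\sum_{t\in T'}(V_t^\top\vartheta-g_t)^2\le16c^2m$. This is a seminorm. If $\|\vartheta\|_*<3p$, the greedy pairs would contribute to $\sum\rho(x_e)$ as follows:

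- those with $x_e\ge3p$ contribute at most $18p^2m$, by (B.4);
- the others that meet $T_1$ contribute at most $36p^3m$;
- those inside $T'$ contribute at most $288p^2m$, by Lemma B.1.

Twice the total is less than $400p^3m$, which contradicts (B.1) by Lemma B.1. Thus $\|\vartheta\|_*\ge3p$.

**Step 3: Small excesses.** Scaling down preserves (B.3), and scaling up preserves clearing. It therefore suffices to treat the set $\Theta$ of all $\vartheta$ that satisfy (B.3) and $\|\vartheta\|_*=3p$.

Vectors of seminorm zero do not affect $\mu_s-\mu_t$ for pairs in $T'$, so we work modulo them. Take an Auerbach basis $\vartheta_1,\vartheta_2,\dots$, meaning that the basis vectors and the coordinate functionals have norm one. On $T'$, write $V_t^\top\vartheta_i=g_t^i+y_t^i$ with $g^i\in\mathcal G_2$ and $\|y^i\|_2\le8\sqrt m$. Put $\sigma_t=\sum_i|y_t^i|$, so that $\|\sigma\|_2\le8p\sqrt m$.

The coordinates of points of $\Theta$ lie in $[-3p,3p]$. Cover them by at most $(24p)^p$ cubes of side $1/4$, and choose $\vartheta^*\in\Theta$ in each cube that meets $\Theta$. Take the greedy matching of $(V_t^\top\vartheta^*)_t$ on $T'$ with $\kappa=2p$. By (B.3), its excesses satisfy $x_e\le2p$. Since $\|\vartheta^*\|_*>2p$, Lemma B.1 with $\rho_2$ gives $\sum x_e^2\ge32p^2m$.

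For every $\vartheta$ in the same cube and every greedy pair $e=(s,t)$,

$$(V_s-V_t)^\top\vartheta\ge\tfrac32pD_{st}+x_e-\tfrac14(\sigma_s+\sigma_t).$$

All these $\vartheta$ therefore clear the probe with weights $\lambda_e=\{x_e-(\sigma_s+\sigma_t)/4\}_+/(2p)\le1$, where pairs of weight zero are dropped. Its strength is at least $m$, because $\|\lambda\|_2\ge\sqrt{8m}-\sqrt{2m}$. Add it to the family.

The family has at most $(18p^2m^3+1)^p+(24p)^p\le(6pm)^{3p}$ members. For $\rho_0$, only $j=1$ occurs in Step 1, and $\lambda_1=1$. □

### Appendix B.2 Block tests

**Lemma B.3.** *In either case of Theorem 3.2, put $p=(J+1)d$ and $C_0=10^5p^3/c_0^2$. There is $k_0=k_0(p,c_0)\ge2$ such that, for every mask $H$ and every $k\ge k_0$, some test $\psi_{H,k}$ satisfies each of the following with probability at least $1-e^{-4k}$.*

(i) *$\psi_{H,k}(g+\varepsilon)=0$ for all $g\in\mathcal G_1$.*

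(ii) *$\psi_{H,k}(v^\theta+g+\varepsilon)=1$ for all $g\in\mathcal G_1$ and all $\theta$ covered by $H$ with*

$$\inf_{g'\in\mathcal G_{3p}}\sum_{t\in T_H}\rho(v_t^\theta-g'_t)\ge C_0k.\tag{B.5}$$

*Proof.* The mask divides $T_H$ into at most $J+1$ segments, and a covered path is constant on each. On $T_H$ we can thus write $v_t^\theta=V_t^\top\vartheta$, where $V_t\in\mathbb R^p$ depends only on $H$ and the design.

**Case (a).** Let $m=5k/c_0$. On $\mathbb R^{T_H}$, let $\|\cdot\|_*$ be the gauge of the sum of $\mathcal G_1$, restricted to $T_H$, and the Euclidean ball of radius $\sqrt m$. Take an Auerbach basis of the signal space modulo vectors of seminorm zero, and extend its coordinate functionals by the Hahn–Banach theorem. This gives at most $p$ vectors $u_i$ with

$$\sup_{g\in\mathcal G_1}|u_i^\top g|+\sqrt m\,\|u_i\|_2\le1,\qquad\|v^\theta\|_*\le\sum_i|u_i^\top v^\theta|.$$

Set $\psi_{H,k}(y)=\mathbb I\{\max_i|u_i^\top y|>1\}$. By Assumption B, with probability at least $1-2pe^{-5k}$ we have $|u_i^\top(g+\varepsilon)|\le1$ for all $i$ and all $g\in\mathcal G_1$. Condition (B.5) implies $\|v^\theta\|_*\ge3p$, so some $|u_i^\top v^\theta|\ge3$. Both claims follow when $e^{k_0}\ge2p$.

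**Case (b).** Take the probes of Lemma B.2 with $m=\lceil160k/c_0^2\rceil$. Then (B.5) implies (B.1). For a pair $e=(s,t)$, let $\Delta_e=y_s-y_t-D_{st}$. A probe whose weights are all at most one rejects if

$$\sum_e\lambda_e\big(\mathbb I\{\Delta_e>0\}-\tfrac12\big)>\frac{c_0}8\sum_e\lambda_e^2.\tag{B.6}$$

Any other probe rejects if

$$\sum_e\log\Big(\frac{1-q_e}{q_e}\Big)\big(\mathbb I\{\Delta_e>\lambda_e\}-\tfrac12\big)>0,\qquad q_e=\tfrac12e^{-c_0\rho(\lambda_e)}.\tag{B.7}$$

Let $\psi_{H,k}(y)=1$ if some probe rejects.

At $y=g+\varepsilon$ we have $\Delta_e\le\varepsilon_s-\varepsilon_t$. If $v^\theta$ clears the probe, then at $y=v^\theta+g+\varepsilon$ we have $\Delta_e\ge2\lambda_e+\varepsilon_s-\varepsilon_t$. Both rules are monotone in the $\Delta_e$. It therefore suffices to bound their errors at these two extreme values, which involve neither $g$ nor $\theta$. The summands are independent because the pairs are disjoint.

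At the first extreme, the left side of (B.6) has mean at most zero. At the second it has mean at least $(c_0/4)\sum\lambda_e^2$, since $e^{-x}\le1-x/2$ on $[0,1]$. Hoeffding's inequality bounds both errors by $e^{-c_0^2m/32}$. The first bound uses only $\mathbb P(\varepsilon_s>\varepsilon_t)\le1/2$.

In (B.7), each indicator takes the wrong value with probability at most $q_e$. The exponential Markov inequality bounds both errors by

$$\prod_e2\sqrt{q_e(1-q_e)}=\exp\Big\{-\frac12\sum_e\varphi\big(c_0\rho(\lambda_e)\big)\Big\},\qquad\varphi(x)=x-\log(2-e^{-x}).$$

The function $\varphi$ is convex, $\varphi(0)=0$, and $\varphi(c_0)\ge(1-e^{-c_0})^2\ge c_0^2/4$. Since $\rho(\lambda_e)\ge1$, the bound is at most $e^{-c_0^2m/8}$.

Each error of each probe thus has probability at most $e^{-5k}$. Choose $k_0$ so that $(6pm)^{3p}\le e^k$ for all $k\ge k_0$, and apply a union bound. □

### Appendix B.3 Completion of the proof

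All block tests have open rejection regions. The acceptance region of Algorithm 1 is therefore a projection of a closed set, and so is Borel.

**Type I error.** At the true $b$, Lemma B.3(i) gives $\mathbb EW_k(b)\le e^{-4k}$. By Markov's inequality, $b$ is discarded with probability at most $\sum_{k\ge k_1}e^{-k}\le2e^{-k_1}$. For $\rho_0$ only rule (B.6) is used, which proves the last statement of the theorem.

**Type II error.** Let $\kappa=\sqrt{2C_0k_1}\ge3p$. Since $\kappa<\mathrm{SNR}_\rho(\mathcal A-\mathbb B)$, there is $w$ with

$$\sum_Hw_He^{\mathcal I_\kappa(H,\theta-b)}>2\quad\text{for all }\theta\in\mathcal A,\ b\in\mathbb B.\tag{B.8}$$

By Markov's inequality again, with probability at least $1-2e^{-k_1}$ the following holds for every $k\ge k_1$: the masks for which Lemma B.3(ii) fails have total weight below $e^{-3k}$. Work on this event, and fix any $\theta\in\mathcal A$ and $b\in\mathbb B$.

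There is an integer $j\ge1$ such that the masks with $\mathcal I_\kappa(H,\theta-b)\ge j/2$ have total weight at least $e^{-3j}$. Otherwise the left side of (B.8) would be at most $\sum_{j\ge0}e^{(j+1)/2-3j}<2$.

Put $k=jk_1$. These masks cover $\theta-b$ and satisfy (B.5), because $\mathcal G_{3p}\subset\mathcal G_\kappa$ and $\kappa^2j/2=C_0k$. Since $k_1\ge2$,

$$W_k(b)\ge e^{-3j}-e^{-3k}\ge e^{-3k}.$$

Thus every $b\in\mathbb B$ is discarded, and Algorithm 1 rejects. □
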